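\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HM}{\mathcal{H}}
\newcommand{\BM}{\mathcal{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\wn}[1]{|\!|\!| #1 |\!|\!|}

\title{A Distribution-Free Out-of-Sample Bound for Trained Deep Networks:\\
Width $\tO(\sqrt n)$ Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model with $s$ random features reproduces the out-of-sample predictions of a kernel machine up to a mean squared gap of order $1/s$, whatever the data distribution. We prove the same law, up to logarithmic factors, for a network of width $s$ and any fixed depth, with smooth activations, in which every layer is trained by gradient descent. The bound involves neither the input dimension nor the smallest eigenvalue of the kernel matrix. It allows label noise, and for targets of bounded kernel norm it needs a width only nearly linear in the training time. Consequently, a deep network trained on $n$ samples attains the minimax rate $n^{-1/2}$ of kernel regression at width $\tO(\sqrt n)$. A lower bound shows that neither the rate $1/s$ nor the width $\sqrt n$ can be improved in general.
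\end{abstract}

\section{Introduction}

In supervised learning we are given pairs $(x_1,y_1),\dots,(x_n,y_n)$ and want to predict the label of a new input. Kernel methods do so with well understood guarantees. Random feature mapping (RFM) \cite{rr07} approximates a kernel method by a linear model on $s$ random features, that is, by a network with one frozen hidden layer of width $s$.

Two results explain why RFM works. Rudi and Rosasco \cite{rudi} showed that $\tO(\sqrt n)$ features preserve the minimax rate $n^{-1/2}$. Wang \cite{wang} asked how much of this behavior survives without assumptions on the data. He compared the two predictors directly on unseen inputs, and bounded their mean squared difference by $1/s$ times a quantity computable from the training set.

We ask Wang's question for a network that has many hidden layers, none of them frozen. As the width grows, such a network also approaches a kernel method \cite{jacot}. How far apart are the two on unseen inputs, and how wide must the network be to generalize as well as its limit? We show that the answers are those of RFM: the gap is of order $1/s$, and width about $\sqrt n$ is enough.

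Sections~\ref{sec:nn}--\ref{sec:contrib} give background, related work and a summary. Section~\ref{sec:prelim} defines the two predictors, and Table~\ref{tab:notation} collects the notation. Section~\ref{sec:main} states the theorems. The upper bound is proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}.

\begin{table}[t]
\centering\small
\caption{Main symbols.}\label{tab:notation}
\begin{tabular}{cl}
\hline
Symbol & Meaning\\
\hline
$n$, $d$ & sample size, input dimension\\
$s$, $L$ & width, number of hidden layers\\
$\eta$, $T$ & step size, number of steps\\
$t=\eta T$, $\lambda=1/t$ & training time, equivalent ridge parameter\\
$\kappa$, $K$ & infinite-width kernel, its $n\times n$ training matrix\\
$d_\lambda$, $Q$ & effective dimension, label complexity\\
$f_T$, $\tilde f_T$ & predictions of the kernel method and of the network\\
\hline
\end{tabular}
\end{table}

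\subsection{Neural networks and kernel methods}\label{sec:nn}

The gradient of a network with respect to its weights is a random feature map. Its inner products converge to the neural tangent kernel (NTK), with entrywise error about $s^{-1/2}$. Training for time $t$ resolves the eigenvalues of the kernel down to $1/t$. An argument that uses only the entrywise error therefore needs $s\ge t^2$, which is $s\ge n$ at the usual stopping time $t=\sqrt n$.

The analysis of RFM does better because the features are independent, unbiased and fixed. The gradient features of a deep network have none of these properties. They share all the earlier layers, their mean kernel is not the limit kernel, and they move during training in a way that depends on the label noise.

\subsection{Related work}

Spectral approximation by independent features is studied in \cite{avron}, and for the two-layer NTK in \cite{zandieh}. Daniely, Frostig and Singer \cite{dfs} showed that the last layer of a deep random network approximates the limiting function space, to accuracy $\epsilon$ in a Lipschitz loss, at width of order $\epsilon^{-4}$. Independent features need only $\epsilon^{-2}$.

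For trained deep networks, the comparisons with the kernel predictor in \cite{arora,lee} depend on $n$ and on the smallest eigenvalue of $K$. Bowman and Mont\'ufar \cite{bowman} bound the distance to the kernel dynamics in function space up to a stopping time. Liu, Zhu and Belkin \cite{liu} showed that the Hessian of a smooth network has norm $\tO(s^{-1/2})$ near initialization. The first half of our Lemma~\ref{lem:smooth} is a version of their estimate.

Minimax rates for two-layer networks were obtained by Nitanda and Suzuki \cite{nitanda}. Nguyen and M\"ucke \cite{nguyen} obtained them at widths comparable to those of RFM. With one hidden layer, the neurons are independent at initialization. Zhou et al.\ \cite{zhou} recently proved minimax rates for sufficiently wide smooth deep networks, also through a direct comparison with kernel gradient descent. They note that dependence across layers makes the effective dimension at finite width hard to control. The last two papers are the closest to ours. We know of no earlier result that attains these rates at width $\tO(\sqrt n)$ when more than one hidden layer is trained by gradient descent.

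\subsection{Our main results and contributions}\label{sec:contrib}

\paragraph{Upper bound.}
Theorem~\ref{thm:main} shows that, for every input distribution on the unit ball,
\[
\E_{x'}\big[(\tilde f_T(x')-f_T(x'))^2\big]=\tO\Big(\frac{Q(1+Q)}{s}\Big)
\qquad\text{once}\qquad s=\tilde\Omega\big(t(1+Q)\big).
\]
The label complexity $Q$ does not depend on the width or on the random weights. It is bounded when the target has bounded kernel norm and $t\le\sqrt n$.

\paragraph{Lower bound.}
Theorem~\ref{thm:lower} gives, at every depth, an example with bounded $Q$ in which both the gap and the excess risk of the network are $\Omega(1/s)$, however long it is trained.

\paragraph{Contributions.}
The two bounds determine, up to logarithms, the worst-case width at which a trained smooth network generalizes as well as its kernel limit. The proof rests on two arguments. The first replaces independence by positivity: a \emph{narrow} layer must also produce a positive semidefinite kernel, and this limits the fluctuations of a wide one. The second shows that the features cannot move so as to fit the noise, because their change depends on the weights essentially through a weak seminorm with small covering numbers.

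\section{Notation and Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\circ$ for the entrywise product. For a matrix $X$, $X+\lambda$ means $X+\lambda I$. PSD means symmetric positive semidefinite. The inputs are i.i.d.\ from an arbitrary distribution $\rho$ on the unit ball of $\R^d$, and $\|f\|_\rho^2=\E_{x'\sim\rho}f(x')^2$.

\subsection{Deep networks}

Given activations $\phi_1,\dots,\phi_L$, let $h^0=x$ and
\[
g^l=W^lh^{l-1},\qquad h^l=s^{-1/2}\phi_l(g^l)\quad(1\le l\le L),\qquad
F_\theta(x)=g^{L+1}=W^{L+1}h^L .
\]
Here $W^1$ is $s\times d$, $W^{L+1}$ is $1\times s$, and the other matrices are $s\times s$. The vector $\theta$ lists all the weights. Its initial value $\theta_0$ is standard Gaussian and independent of the data. As in \cite{chizat}, we subtract the initial output. Gradient descent on the squared loss is then
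\[
\tilde f_k=F_{\theta_k}-F_{\theta_0},\qquad
\theta_{k+1}=\theta_k-\frac\eta n\sum_{i=1}^n\big(\tilde f_k(x_i)-y_i\big)\nabla F_{\theta_k}(x_i).
\]

\subsection{Kernel gradient descent}

For a pair $(H,\Theta)$ of PSD matrices and $g\sim\mathcal N(0,H)$, define
\begin{equation}\label{eq:Psi}
\Psi_l(H,\Theta)=\Big(H^+,\;H^++\E[\phi_l'(g)\phi_l'(g)^\top]\circ\Theta\Big),
\qquad H^+=\E[\phi_l(g)\phi_l(g)^\top].
\end{equation}
This is again a PSD pair. Start with both components equal to the Gram matrix of some inputs, and apply $\Psi_1,\dots,\Psi_L$. The final second component is the matrix of the NTK $\kappa$ on those inputs \cite{jacot}. Let $\HM$ be the reproducing kernel Hilbert space of $\kappa$, let $\kappa_0=\max\{1,\sup_{\|x\|\le1}\kappa(x,x)\}$, and let $K=[\kappa(x_i,x_j)]$. Kernel gradient descent is
\[
f_0=0,\qquad f_{k+1}=f_k-\frac\eta n\sum_{i=1}^n\big(f_k(x_i)-y_i\big)\kappa(x_i,\cdot).
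\]
We run both methods for $T$ steps and put $t=\eta T$ and $\lambda=1/t$.

\section{Main Results}\label{sec:main}

\subsection{Upper bound}

Our assumption concerns the architecture. It holds for tanh, sigmoid, softplus, GELU, SiLU, the sine and the identity. It excludes ReLU.

\begin{assumption}\label{as:smooth}
Each $\phi_l$ is $C^5$, and its derivatives of orders $1$ to $5$ are bounded.
\end{assumption}

Write the labels as $y=y^\circ+\xi$. The vector $y^\circ$ is arbitrary and may depend on the training inputs. Given these inputs and $y^\circ$, the $\xi_i$ are independent and satisfy $\E e^{u\xi_i}\le e^{\sigma^2u^2/2}$ for all $u$, where $0\le\sigma\le1$. The choice $\sigma=0$ covers every labeling. Define
\[
d_\lambda=\tr\big(K(K+n\lambda)^{-1}\big),\qquad
Q=y^{\circ\top}(K+n\lambda)^{-1}y^\circ+\frac{\sigma^2(1+d_\lambda)}{n\lambda}.
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:smooth} hold. There are an absolute constant $c$, and a constant $C$ depending only on $L$ and the activations, with the following property. Let $\eta\le1/\kappa_0$, $1\le t\le n$, $\delta\in(0,1)$ and $p=\log(3ns/\delta)$. With probability at least $1-\delta$ over the data and the initial weights, if
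\begin{equation}\label{eq:width}
s\ge Cp^c\,t\,(1+Q),
\end{equation}
then
\[
\|\tilde f_T-f_T\|_\rho^2\le Cp^c\,\frac{Q(1+Q)}{s}.
\]
\end{theorem}

\begin{remark}
For $\sigma=0$, condition \eqref{eq:width} involves only the training set, and
\[
Q=\|K^{1/2}(K+n\lambda)^{-1}y\|^2+n\lambda\|(K+n\lambda)^{-1}y\|^2 .
\]
The first term is the quantity in the bound of \cite{wang}. The second is the training error of kernel ridge regression divided by $\lambda$. If instead $y_i^\circ=f^*(x_i)$ with $f^*\in\HM$, and $\sigma$ is arbitrary, then $Q\le\|f^*\|_\HM^2+2\kappa_0\sigma^2t^2/n$.
\end{remark}

Let $\mathcal L$ be the integral operator of $\kappa$ on $L^2(\rho)$. The usual source and capacity conditions are
\begin{equation}\label{eq:source}
y_i^\circ=f^*(x_i),\quad f^*=\mathcal L^ru,\quad\|u\|_\rho\le C_0,\qquad
\tr\big(\mathcal L(\mathcal L+\mu)^{-1}\big)\le C_0\mu^{-\gamma}\ \ (\mu>0),
\end{equation}
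with $r\ge1/2$ and $0<\gamma\le1$. Take $\eta=1/\kappa_0$ and $T=\lceil\kappa_0n^{1/(2r+\gamma)}\rceil$. It is known that then $\|f_T-f^*\|_\rho^2=O(n^{-2r/(2r+\gamma)})$ at any fixed confidence level, and that this is the minimax rate under such conditions \cite{blanchard,lin}.

\begin{corollary}\label{cor:rate}
Under Assumption~\ref{as:smooth} and \eqref{eq:source}, with these $\eta$ and $T$, the network of width
$s=\lceil n^{2r/(2r+\gamma)}\log^{c+1}n\rceil$ satisfies
\[
\|\tilde f_T-f^*\|_\rho^2=O\big(n^{-2r/(2r+\gamma)}\big)
\]
at any fixed confidence level. In particular, for every $\rho$ and every $f^*\in\HM$, width $\tO(\sqrt n)$ gives excess risk $O(n^{-1/2})$.
\end{corollary}

\begin{proof}
The map $X\mapsto\tr(X(X+\lambda)^{-1})$ is concave, so $\E d_\lambda\le C_0t^\gamma$. Since $t^{1+\gamma}=O(n)$ and $\|f^*\|_\HM=O(1)$, Markov's inequality gives $Q=O(1)$. Since $2r\ge1$, condition \eqref{eq:width} holds for large $n$. Apply Theorem~\ref{thm:main} and the triangle inequality. The last claim is the case $r=1/2$, $\gamma=1$, in which the capacity condition always holds.
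\end{proof}

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
Let $\phi_1=\sin$ and let $\phi_2,\dots,\phi_L$ be the identity. For every $n$ and $\delta\in(0,1)$ there are $d$, $\rho$ and $f^*\in\HM$ with the following property. With the labels $y_i=f^*(x_i)$ and $\sigma=0$, we have $Q\le\|f^*\|_\HM^2\le C$. For each $s\ge1$, $\eta\le1/\kappa_0$ and $t\ge1$, with probability at least $1-\delta$,
\[
\|\tilde f_T-f_T\|_\rho^2\ge\frac1{Cs}
\qquad\text{and}\qquad
\|\tilde f_T-f^*\|_\rho^2\ge\frac1{36s}.
\]
Here $C$ depends only on $L$. Moreover, \eqref{eq:source} holds for $\gamma=1$ and every $r\ge1/2$, with $C_0$ depending only on $L$ and $r$.
\end{theorem}

\begin{remark}
Thus the rate $1/s$ in Theorem~\ref{thm:main} is optimal up to logarithms, and so is the width in Corollary~\ref{cor:rate} for $\gamma=1$. This is a worst-case statement over distributions and activations. We do not claim that the dependence on $Q$ or $L$ is optimal.
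\end{remark}

\section{Analysis of Upper Bound}\label{sec:upper}

We realize kernel gradient descent as a linear model in the weight space of the network, and treat the network as a perturbation of that model. Sections~\ref{sec:inputs}--\ref{sec:noise} prove the estimates, and Section~\ref{sec:complete} combines them.

\subsection{Sources of randomness}

The inputs, the initial weights and the noise are random, and we analyze them in this order. We draw $n$ fresh test inputs $x_1',\dots,x_n'$ and work on all $N=2n$ inputs until the last step. Let $K_+$ be their $N\times N$ kernel matrix. After Lemma~\ref{lem:inputs} we condition on the inputs and on $y^\circ$. Only the restriction of $W^1$ to the span of the inputs matters, so we may then take $d\le N$.

The letter $C$ denotes constants depending on $L$ and the activations. We write $X\lesssim Y$ for $X\le Cp^cY$ with an absolute $c$, using the Loewner order for matrices. A statement holds \emph{typically} if, for any prescribed $\nu$, its constants can be chosen so that it fails with probability at most $e^{-\nu p}$. This property survives union bounds over polynomially many events in $n$ and $s$. We may assume $s\ge Cp^ct$ with large $C$ and $c$, since otherwise the theorem is vacuous.

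We use four known inequalities.
\begin{itemize}
\item[(T1)] \emph{Matrix series} \cite[Ch.~4]{tropp}. Let $X_i$ be fixed matrices with both dimensions at most $D$, and let $v=\max\{\|\sum X_iX_i^\top\|,\|\sum X_i^\top X_i\|\}$. If the $\xi_i$ are independent with $\E e^{u\xi_i}\le e^{\sigma^2u^2/2}$ for all $u$, then $\|\sum\xi_iX_i\|\le\sigma\sqrt{2vu}$ with probability at least $1-2De^{-u}$. (The proof for Gaussian coefficients uses only this bound on the moment generating function.)

\item[(T2)] \emph{Matrix Bernstein} \cite[Ch.~6]{tropp}. Let $Z_j$ be i.i.d.\ centered symmetric $D\times D$ matrices with $\|Z_j\|\le b$, and let $v=\|\E Z_1^2\|$. Then $\|\frac1m\sum_{j\le m}Z_j\|\le C(\sqrt{vu/m}+bu/m)$ with probability at least $1-2De^{-u}$.

\item[(T3)] \emph{Iterated noncommutative Khintchine} \cite{hp}. Let $g,g'\in\R^s$ be independent standard Gaussian vectors, let $X_{kk'}$ be fixed $N\times N$ matrices, and let $q\ge2\log(2Ns)$. Then $(\E\|\sum g_kg'_{k'}X_{kk'}\|^q)^{1/q}$ is at most $Cq$ times the largest of
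\[
\Big\|\sum X_{kk'}X_{kk'}^\top\Big\|^{1/2},\quad
\Big\|\sum X_{kk'}^\top X_{kk'}\Big\|^{1/2},\quad
\big\|[X_{kk'}]_{k,k'}\big\|,\quad\big\|[X_{k'k}]_{k,k'}\big\|.
\]
The last two are norms of block matrices.

\item[(T4)] \emph{Dual Sudakov} \cite{pt}. In any seminorm $\wn\cdot$, a Euclidean ball of radius $B$ has a $\varrho$-net of size at most $\exp(CB^2(\E\wn g)^2/\varrho^2)$, where $g$ is standard Gaussian.
\end{itemize}

\subsection{Analyzing random inputs}\label{sec:inputs}

Let $A$ and $A'$ have $n$ rows each, and let their stack have Gram matrix $K_+/n$. Put $\Sigma=A^\top A$ and $\Sigma'=A'^\top A'$. The following standard comparison does not depend on the choice of this factorization.

\begin{lemma}\label{lem:inputs}
Typically, $\Sigma'\lesssim\Sigma+\lambda$ and $\tr(\Sigma'(\Sigma+\lambda)^{-1})\lesssim1+d_\lambda$.
\end{lemma}

\begin{proof}
Let $\lambda'=C_1p\lambda$ with $C_1$ large. Let $v_i$ and $v_i'$ be the rows of $A$ and $A'$ multiplied by $(\Sigma+\Sigma'+\lambda')^{-1/2}$. Since $\lambda\ge1/n$, their squared norms are at most $\alpha=\kappa_0/(C_1p)$.

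Swapping $x_i$ with $x_i'$ preserves both the law of the inputs and $\Sigma+\Sigma'$. We may therefore attach independent random signs to the terms of $\sum_i(v_i'v_i'^\top-v_iv_i^\top)$. This series has $v\le2\alpha$, so by (T1) its norm is typically at most $1/2$. Hence $\Sigma'\preceq3\Sigma+\lambda'$.

Let $a=\sum\|v_i\|^2\le d_\lambda$ and $a'=\sum\|v_i'\|^2$. The trace of the series is a scalar series with $v\le\alpha(a+a')$. So typically $a'-a\le\sqrt{a+a'}\le(1+a+a')/2$, that is, $a'\le3a+1$. The second claim follows because $\Sigma+\Sigma'+\lambda'\lesssim\Sigma+\lambda$.
\end{proof}

\subsection{Analyzing random initial weights}\label{sec:weights}

Typically $\|W_0^l\|\le C\sqrt s$ for $l\ge2$, and $\|W_0^1x\|\le C\sqrt s$ for all $N$ inputs. Let a dot denote the derivative in a direction $u=(U^1,\dots,U^{L+1})$ of weight space. Then $\dot h^0=0$ and
\begin{equation}\label{eq:forward}
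\dot g^l[u]=U^lh^{l-1}+W^l\dot h^{l-1}[u],\qquad
\dot h^l[u]=s^{-1/2}\phi_l'(g^l)\circ\dot g^l[u].
\end{equation}
By induction on $l$, whenever $\|\theta-\theta_0\|\le\sqrt s$,
\begin{equation}\label{eq:norms}
\|h^l\|\le C,\qquad\|\dot g^l[u]\|\le C\|u\|,\qquad\|\dot h^l[u]\|\le C\|u\|/\sqrt s .
\end{equation}
Let $\wn u$ be the maximum of $\|\dot g^l_{\theta_0}[u]\|_\infty$ over all layers and all $N$ inputs. This seminorm is a maximum of polynomially many linear functionals of norm at most $C$, so $\E\wn g\le C\sqrt p$ for a standard Gaussian $g$.

\begin{lemma}\label{lem:smooth}
Typically the following holds for all $N$ inputs $x$, all $B\le\sqrt s$, and all $\theta,\theta'$ within distance $B$ of $\theta_0$. There are matrices $\BM_\theta(x)$, determined by $\theta_0$, $\theta$ and $x$, such that
\begin{gather}
\nabla F_\theta(x)-\nabla F_{\theta_0}(x)=\BM_\theta(x)(\theta-\theta_0),\qquad
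\|\BM_\theta(x)\|\lesssim s^{-1/2},\label{eq:hess}\\
\|\BM_\theta(x)-\BM_{\theta'}(x)\|\lesssim s^{-1/2}\omega,\qquad
\omega=\wn{\theta-\theta'}+B(1+B)/\sqrt s .\label{eq:weak}
\end{gather}
\end{lemma}

\begin{proof}
We prove \eqref{eq:hess} for every preactivation $g^m_k$, of which $F$ is one. Let $b^l=\partial g_k^m/\partial h^l$ and $c^l=\partial g_k^m/\partial g^l$, both evaluated at $\theta_0$. Then $c^m=e_k$, $b^{l-1}=W_0^{l\top}c^l$, and $c^l=s^{-1/2}\phi_l'(g_0^l)\circ b^l$ for $l<m$.

For $1\le l<m$, each entry of $b^l$ is the inner product of row $k$ of $W_0^m$ with a column of $\partial h^{m-1}/\partial h^l$. That column depends only on earlier layers and typically has norm at most $C$. So typically $\|b^l\|_\infty\lesssim1$ and $\|c^l\|\lesssim1$.

Write $\Delta=\theta-\theta_0=(\Delta^1,\dots,\Delta^{L+1})$. By \eqref{eq:forward}, at the point $\theta$,
\begin{align*}
\ip{c^l}{\dot g^l}&=\ip{c^l}{U^lh^{l-1}+\Delta^l\dot h^{l-1}}+\ip{b^{l-1}}{\dot h^{l-1}},\\
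\ip{b^l}{\dot h^l}&=\ip{c^l}{\dot g^l}+s^{-1/2}\ip{b^l}{(\phi_l'(g^l)-\phi_l'(g_0^l))\circ\dot g^l}.
\end{align*}
Telescope these identities and subtract the same expression at $\theta_0$. Write the differences of $h^{l-1}$ and of $\phi_l'(g^l)$ as integrals along $\theta(r)=\theta_0+r\Delta$. We obtain $\ip{\nabla g_k^m(\theta)-\nabla g_k^m(\theta_0)}{u}=u^\top\BM_\theta\Delta$, where, for $v=(V^1,\dots,V^{L+1})$,
\begin{equation}\label{eq:bilinear}
\begin{split}
u^\top\BM_\theta v=\int_0^1\Big\{&\sum_{l\le m}\ip{c^l}{U^l\dot h_{\theta(r)}^{l-1}[v]+V^l\dot h_\theta^{l-1}[u]}\\
&+s^{-1/2}\sum_{l<m}\ip{b^l}{\phi_l''(g^l_{\theta(r)})\circ\dot g^l_{\theta(r)}[v]\circ\dot g_\theta^l[u]}\Big\}\,dr .
\end{split}
\end{equation}
Now \eqref{eq:norms} gives \eqref{eq:hess}.

It follows that every preactivation differs from its linearization at $\theta_0$ by $\lesssim B^2/\sqrt s$. Hence $\|g_\theta^l-g_{\theta'}^l\|_\infty\lesssim\omega$. Also $\|h^l_\theta-h^l_{\theta'}\|\le CB/\sqrt s$ and $\|W^l_\theta-W^l_{\theta'}\|\le2B$. Induction in \eqref{eq:forward} then yields
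\[
\|\dot g_\theta^l[u]-\dot g_{\theta'}^l[u]\|+\sqrt s\,\|\dot h_\theta^l[u]-\dot h_{\theta'}^l[u]\|\lesssim\omega\|u\|.
\]
The same bounds hold for the pair $\theta(r),\theta'(r)$. The vectors $b^l$ and $c^l$ do not depend on $\theta$, and $\phi_l''$ is Lipschitz. Replacing the factors of \eqref{eq:bilinear} one at a time proves \eqref{eq:weak}.
\end{proof}

We next compare the initial gradient features with the limit kernel. Call a map $\Phi$, from PSD pairs to PSD pairs or PSD matrices, \emph{tame} if it has the following property. On every set bounded in $\|\cdot\|_{\max}$, the map is bounded, and there are linear maps $D_S$ with
\[
\|D_SR\|_{\max}\le C\|R\|_{\max},\qquad
\|\Phi(S')-\Phi(S)-D_S(S'-S)\|_{\max}\le C\|S'-S\|_{\max}^2,
\]
where the constants do not depend on $N$. Compositions of tame maps are tame.

Each $\Psi_l$ is tame. Indeed, let $\chi(g)$ be $\phi_l(g_i)\phi_l(g_j)$ or $\phi_l'(g_i)\phi_l'(g_j)$. Gaussian interpolation \cite{price} along $g\sim\mathcal N(0,H+r(H'-H))$ gives
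\[
\frac{d}{dr}\E\chi(g)=\frac12\sum_{a,b\in\{i,j\}}(H'-H)_{ab}\,\E\,\partial_a\partial_b\chi(g),
\]
also for singular covariances. Apply this twice and use Assumption~\ref{as:smooth}.

Call a linear map $\Lambda$ a \emph{$\beta$-test} if it sends symmetric $N\times N$ matrices to symmetric matrices of size at most $N$, preserves positive semidefiniteness, and satisfies $\|\Lambda(R)\|\le\beta\|R\|_{\max}$. An entrywise error of $s^{-1/2}$ could change a $\beta$-test by $\beta/\sqrt s$. The next lemma improves this to $\sqrt{\beta/s}$. It is a probabilistic analogue of Glaeser's inequality $|u'|^2\le2u\sup|u''|$ for nonnegative functions on $\R$ \cite{glaeser}.

\begin{lemma}\label{lem:positive}
Let $S^{(1)},S^{(2)},\dots$ be i.i.d.\ PSD pairs whose entries have subexponential norm at most $C$. Let $\bar S$ be their mean, and let $\hat S_m$ be the average of the first $m$. Let $\Phi$ be a tame map into PSD matrices, and let $\Lambda$ be a $\beta$-test with $1\le\beta\le s$ and $\|\Lambda\Phi(\bar S)\|\le2$. Then typically
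\[
\|\Lambda\Phi(\hat S_s)-\Lambda\Phi(\bar S)\|\lesssim\sqrt{\beta/s}.
\]
\end{lemma}

\begin{proof}
Replace $S^{(j)}$ by zero if $\|S^{(j)}\|_{\max}>Cp$. Typically this leaves $\hat S_s$ unchanged. It changes the entries of $\bar S$ by at most $1/s$, and hence $\Lambda\Phi(\bar S)$ by at most $C\beta/s$. So we may assume $\|S^{(j)}\|_{\max}\le Cp$ and $\|\Lambda\Phi(\bar S)\|\le C$.

Let $Z_j=\Lambda D_{\bar S}(S^{(j)}-\bar S)$. These matrices are i.i.d.\ and centered, with norm at most $Cp\beta$. Put $v=\|\E Z_1^2\|$ and $U_m=\frac1m\sum_{j\le m}Z_j$. By Hoeffding's inequality, typically $\|\hat S_m-\bar S\|_{\max}^2\le Cp^3/m$. Thus, for each $m\ge p^3$, typically
\begin{equation}\label{eq:expand}
\|\Lambda\Phi(\hat S_m)-\Lambda\Phi(\bar S)-U_m\|\le Cp^3\beta/m .
\end{equation}

The number $v$ does not depend on $m$, so we may estimate it at the auxiliary width $m=\lceil p^3\beta\rceil$. Since $\Lambda\Phi(\hat S_m)\succeq0$, \eqref{eq:expand} gives $U_m\succeq-C_1I$ for a constant $C_1$. By (T2), typically $U_m\preceq\zeta I$ with $\zeta=C(\sqrt{pv/m}+1)$. When both hold, $(U_m+C_1)(\zeta-U_m)\succeq0$, that is,
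\[
U_m^2\preceq(\zeta-C_1)U_m+C_1\zeta I .
\]
Both sides are always bounded by a fixed polynomial in $p$ and $s$. The exceptional event therefore contributes at most $C$ to their expectations. As $\E U_m=0$ and $\|\E U_m^2\|=v/m$, we get $v/m\le C(\sqrt{pv/m}+1)$. Hence $v\le Cpm\lesssim\beta$.

Now apply (T2) and \eqref{eq:expand} with $m=s$.
\end{proof}

Let $\tilde K_+$ be the Gram matrix of the gradients $\nabla F_{\theta_0}(x)$ at the $N$ inputs, and let $\tilde K$ be its training block.

\begin{lemma}\label{lem:root}
Typically,
\[
\|\tilde K_+^{1/2}-K_+^{1/2}\|\lesssim\sqrt{n/s}
\qquad\text{and}\qquad
\tr\big(\tilde K(K+n\lambda)^{-1}\big)\lesssim1+d_\lambda .
\]
\end{lemma}

\begin{proof}
\emph{Hidden layers.} Let $h_i^l$ be layer $l$ at the $i$-th input, and let $G_i^l$ be its Jacobian in $\theta$, both at $\theta_0$. By \eqref{eq:norms}, $\|G_i^l\|^2\le C/s$. Define $S_l=(H_l,\Theta_l)$ by
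\[
(H_l)_{ij}=\ip{h_i^l}{h_j^l},\qquad(\Theta_l)_{ij}=(H_l)_{ij}+\tr(G_i^lG_j^{l\top}).
\]
Condition on the layers before $l$, and suppose that they satisfy \eqref{eq:norms}. By \eqref{eq:forward}, $S_l$ is an average of $s$ i.i.d.\ PSD pairs, one for each row $w$ of $W_0^l$. With $g_i=\ip w{h_i^{l-1}}$ and $X=G_i^{l-1}G_j^{l-1\top}$, the $(i,j)$ entries of that pair are
\[
\phi_l(g_i)\phi_l(g_j)\qquad\text{and}\qquad
\phi_l(g_i)\phi_l(g_j)+\phi_l'(g_i)\phi_l'(g_j)\big((H_{l-1})_{ij}+w^\top Xw\big).
\]
They have subexponential norm at most $C$, since $\|X\|\le C/s$, and $X=0$ for $l=1$.

Let $\Pi$ project onto the span of $h_i^{l-1}$ and $h_j^{l-1}$. Then
\[
\E[w^\top Xw\mid\Pi w]=\tr X+(\Pi w)^\top X\Pi w-\tr(\Pi X).
\]
The last two terms have expected absolute value at most $C/s$. So the conditional mean of $S_l$ is within $C/s$ of $\Psi_l(S_{l-1})$ in every entry.

Let $\Phi_l$ apply $\Psi_{l+1},\dots,\Psi_L$ and return the second component. It is tame. Moreover $\Phi_0(S_0)=K_+$, $\Phi_L(S_L)=\Theta_L$, and $\Phi_l\Psi_l=\Phi_{l-1}$. Let $\Lambda$ be a $\beta$-test that depends only on the inputs, with $\|\Lambda(K_+)\|\le1$, $\beta\ge1$ and $s\ge Cp^c\beta$. Apply Lemma~\ref{lem:positive} with $\Phi=\Phi_l$ for $l=1,\dots,L$ in turn. Each layer changes the value of the test by $\lesssim\sqrt{\beta/s}$, so its norm stays below $2$. Typically, therefore,
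\begin{equation}\label{eq:hidden}
\|\Lambda(\Theta_L-K_+)\|\lesssim\sqrt{\beta/s},\qquad\|\Lambda(\Theta_L)\|\le2 .
\end{equation}

\emph{Output layer.} Write $G_i=G_i^L$, and let $a\in\R^s$ be the initial output weights. They are independent of the $G_i$, and
\[
(\tilde K_+)_{ij}=(H_L)_{ij}+a^\top G_iG_j^\top a,\qquad\E_a\tilde K_+=\Theta_L .
\]

For the trace bound, let $\Lambda(R)=\tr(R_1(K+n\lambda)^{-1})/(1+d_\lambda)$, where $R_1$ is the training block of $R$. This is a $t$-test, because
\[
\big|\tr\big(R_1(K+n\lambda)^{-1}\big)\big|
=\frac{|\tr R_1-\tr(R_1K(K+n\lambda)^{-1})|}{n\lambda}
\le t(1+d_\lambda)\|R\|_{\max}.
\]
A nonnegative Gaussian quadratic form is typically at most $Cp$ times its mean. So $\Lambda(\tilde K_+)\lesssim\Lambda(\Theta_L)\le2$, as claimed.

For the other bound, let $M=(K_+ +N\mu)^{-1/2}$ and $\Lambda(R)=MRM$, where $Cp^c/s\le\mu\le1$. This is a $\beta$-test with $\beta=1/\mu$. Let $Y_k$ be $M$ times the matrix whose $i$-th row is row $k$ of $G_i$, and put $X_{kk'}=Y_kY_{k'}^\top$. Then
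\[
\Lambda(\tilde K_+-\Theta_L)=\sum_{k,k'}\big(a_ka_{k'}-\E a_ka_{k'}\big)X_{kk'} .
\]
Replace the expectation by an independent copy $a'$, using Jensen's inequality, and change variables to $g,g'=(a\pm a')/\sqrt2$. The $L^q$ norm of the sum is then at most twice that of $\sum g_kg'_{k'}X_{kk'}$.

Up to permutations, the two block matrices in (T3) are
\[
(M\otimes I)\,[G_iG_j^\top]_{i,j}\,(M\otimes I)\qquad\text{and}\qquad
(M\otimes I)\,[G_jG_i^\top]_{i,j}\,(M\otimes I).
\]
Both have norm at most $\|M\|^2N\cdot C/s\le C\beta/s$. The norm of the first equals $\|\sum Y_k^\top Y_k\|$. Also $\sum Y_kY_k^\top\preceq\Lambda(\Theta_L)\preceq2I$. Hence
\[
\sum X_{kk'}X_{kk'}^\top=\sum X_{kk'}^\top X_{kk'}
=\sum_kY_k\Big(\sum_{k'}Y_{k'}^\top Y_{k'}\Big)Y_k^\top\preceq\frac{C\beta}sI .
\]
By (T3) with $q=Cp$ and by \eqref{eq:hidden}, typically $\|M(\tilde K_+-K_+)M\|\lesssim(s\mu)^{-1/2}$.

\emph{Square roots.} Take a union bound over dyadic $\mu$. Changing $\mu$ by a factor of at most two changes the last norm by a factor of at most two. So there is $\mu_0\in[1/s,1]$, with $\mu_0\lesssim1/s$, such that this norm is at most $\frac12\sqrt{\mu_0/\mu}$ for all $\mu\in[\mu_0,1]$. It follows that
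\[
\big\|(K_+/N+\mu)^{-1}-(\tilde K_+/N+\mu)^{-1}\big\|\le
\begin{cases}
\mu^{-1},&\mu\le\mu_0,\\
\sqrt{\mu_0}\,\mu^{-3/2},&\mu_0\le\mu\le1,\\
C\sqrt{\mu_0}\,\mu^{-2},&\mu\ge1.
\end{cases}
\]
The third case uses $\|\tilde K_+-K_+\|\le CN\sqrt{\mu_0}$, which comes from $\mu=1$. Insert these bounds in
\[
X^{1/2}-Y^{1/2}=\frac1\pi\int_0^\infty\sqrt\mu\,\big[(Y+\mu)^{-1}-(X+\mu)^{-1}\big]\,d\mu .
\]
The result is $\|\tilde K_+^{1/2}-K_+^{1/2}\|\le C\sqrt{N\mu_0}\,(1+\log s)$.
\end{proof}

\subsection{Analyzing label noise}\label{sec:noise}

The trained weights depend on the noise, so the next bound has to be uniform in $\theta$.

\begin{lemma}\label{lem:noise}
Let $0<B\le\sqrt s$ be determined by the inputs and $y^\circ$. Typically,
\[
\sup_{\|\theta-\theta_0\|\le B}\Big\|\frac1n\sum_{i=1}^n\xi_i\big(\nabla F_\theta(x_i)-\nabla F_{\theta_0}(x_i)\big)\Big\|
\lesssim\frac{B(1+B)}{\sqrt s}\Big(\frac1{\sqrt n}+\frac B{\sqrt s}\Big).
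\]
\end{lemma}

\begin{proof}
Fix $\theta_0$ satisfying Lemma~\ref{lem:smooth}, and let $Z(\theta)=\frac1n\sum_i\xi_i\BM_\theta(x_i)$. The left side is at most $B\sup\|Z(\theta)\|$.

Let $k_*\lesssim1$ be the largest $k\ge0$ with $2^{-k}\ge(1+B)/(2\sqrt s)$. By (T4), for each $k\le k_*$ the ball has a $CB2^{-k}$-net in $\wn\cdot$ of size at most $\exp(C4^kp)$. For $k=0$ we take the single point $\theta_0$. Let $\pi_k\theta$ be a nearest point of the $k$-th net.

By (T1) and \eqref{eq:hess}, typically $\|Z(\theta_0)\|\lesssim(sn)^{-1/2}$. For $1\le k\le k_*$, \eqref{eq:weak} gives
\[
\|\BM_{\pi_k\theta}(x_i)-\BM_{\pi_{k-1}\theta}(x_i)\|\lesssim B2^{-k}/\sqrt s .
\]
Apply (T1) with $u=C4^kp$, for a larger $C$, and take a union bound over all such pairs of net points. Typically, for all $\theta$ and $k$,
\[
\|Z(\pi_k\theta)-Z(\pi_{k-1}\theta)\|\lesssim B/\sqrt{sn}.
\]
Finally, typically $\max_i|\xi_i|\lesssim1$, so \eqref{eq:weak} gives $\|Z(\theta)-Z(\pi_{k_*}\theta)\|\lesssim B(1+B)/s$. Adding these bounds proves the lemma.
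\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:main}}\label{sec:complete}

Assume \eqref{eq:width}, and assume $Q>0$, since otherwise both predictors vanish. Let $J_\theta$ and $J_\theta'$ have as rows the gradients $\nabla F_\theta/\sqrt n$ at the training and test inputs, respectively. Abbreviate $J_k=J_{\theta_k}$. From now on we divide $y$, $y^\circ$, $\xi$ and all vectors of predictions by $\sqrt n$.

\paragraph{A common weight space.}
Pad $\theta$ with unused coordinates so that its dimension is at least $N$. By polar decomposition, the stack of $J_0$ and $J_0'$ equals $(\tilde K_+/n)^{1/2}U$ with $UU^\top=I$. Let $A$ and $A'$ be the two blocks of $(K_+/n)^{1/2}U$. They do not depend on $\xi$. With $E=J_0-A$, Lemma~\ref{lem:root} gives
\begin{equation}\label{eq:coupling}
\|E\|+\|J_0'-A'\|\lesssim s^{-1/2}.
\end{equation}
In particular $\|E\|^2\le\lambda$. Hence $J_0^\top J_0+\lambda\preceq3(\Sigma+\lambda)$ and $AA^\top+\lambda\preceq3(J_0J_0^\top+\lambda)$. By the trace bound of Lemma~\ref{lem:root},
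\begin{equation}\label{eq:trace}
\begin{split}
\|(\Sigma+\lambda)^{-1/2}J_0^\top\|_F^2
&\le3\tr\big(J_0J_0^\top(J_0J_0^\top+\lambda)^{-1}\big)\\
&\le9\tr\big(J_0J_0^\top(AA^\top+\lambda)^{-1}\big)\lesssim1+d_\lambda .
\end{split}
\end{equation}

For $k\le T$ put
\[
\psi_k(x)=\eta\sum_{j<k}(1-\eta x)^j,\qquad
\tau_k=1+\eta k\le2t,\qquad
\|v\|_*=\|(\Sigma+\lambda)^{1/2}v\| .
\]
The spectrum of $\Sigma$ lies in $[0,\kappa_0]$. On this interval,
\begin{equation}\label{eq:filter}
0\le\psi_k(x)\le\frac2{x+\lambda},\qquad
0\le(x+\lambda)^a(1-\eta x)^k\le C\tau_k^{-a}\quad(a=\tfrac12,1).
\end{equation}

\paragraph{The linear terms.}
Define
\[
w_k=\psi_k(\Sigma)A^\top y,\qquad z_k=\psi_k(\Sigma)E^\top\xi .
\]
Then $w_k$ is kernel gradient descent: its training and test predictions are $Aw_k$ and $A'w_k$, and $\|f_k\|_\HM=\|w_k\|$. The vector $z_k$ need not be small, but we show that it has little effect on predictions.

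By (T1), for a matrix $D$ that does not depend on $\xi$, typically $\|D\xi\|\lesssim\sigma\|D\|_F/\sqrt n$. Also $\sigma^2(1+d_\lambda)/n\le\lambda Q$. Using \eqref{eq:coupling}, \eqref{eq:trace}, \eqref{eq:filter} and Lemma~\ref{lem:inputs}, we get
\begin{gather*}
\|(\Sigma+\lambda)^{-1/2}A^\top\xi\|+\|(\Sigma+\lambda)^{-1/2}E^\top\xi\|\lesssim\sqrt{\lambda Q},\\
\|A(\Sigma+\lambda)^{-1}E^\top\xi\|+\|A'\psi_T(\Sigma)E^\top\xi\|\lesssim\sqrt{Q/s}.
\end{gather*}
For the second line, each of the two matrices has squared Frobenius norm $\lesssim(1+d_\lambda)\,t\,\|E\|^2$. In the present normalization, $\|(AA^\top+\lambda)^{-1/2}y^\circ\|^2\le Q$, and
\[
Aw_k-y^\circ=-(I-\eta AA^\top)^ky^\circ+A\psi_k(\Sigma)A^\top\xi .
\]
By \eqref{eq:filter} we can therefore choose $B=Cp^c\sqrt Q$ such that, for all $k\le T$,
\begin{equation}\label{eq:linear}
\|w_k\|+\|z_k\|\le\frac B2,\qquad
\|Aw_k-y^\circ\|\le\frac B{\sqrt{\tau_k}},\qquad
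\|Az_k\|+\|A'z_T\|\le\frac B{\sqrt s}.
\end{equation}

Enlarging the constants in \eqref{eq:width} gives $tB^2\le s$, and $t\le n$ by hypothesis. By \eqref{eq:coupling} and Lemmas~\ref{lem:smooth} and~\ref{lem:noise}, we can choose $\varepsilon$ with $s^{-1/2}\le\varepsilon\lesssim(1+B)/\sqrt s$ such that, whenever $\|\theta-\theta_0\|\le B$,
\begin{equation}\label{eq:ball}
\|J_\theta-A\|\le\varepsilon,\qquad\|J_\theta'-A'\|\le\varepsilon,\qquad
\|(J_\theta-J_0)^\top\xi\|\le\varepsilon B/\sqrt t .
\end{equation}
Enlarging the constants in \eqref{eq:width} once more makes $p\varepsilon\sqrt t$ smaller than any prescribed constant.

\paragraph{The nonlinear remainder.}
Let $\Delta_k=\theta_k-\theta_0$ and $e_k=\Delta_k-w_k-z_k$. Let $\tilde y_k$ be the vector of training predictions of the network, and let $q_k=\tilde y_k-A\Delta_k$. The update is $\Delta_{k+1}=\Delta_k-\eta J_k^\top(\tilde y_k-y)$. Subtracting the recursions for $w_k$ and $z_k$ gives $e_0=0$ and
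\begin{equation}\label{eq:rec}
e_{k+1}=(I-\eta\Sigma)e_k-\eta A^\top q_k-\eta(J_k-A)^\top(\tilde y_k-y^\circ)+\eta(J_k-J_0)^\top\xi .
\end{equation}

We show by induction that $\|e_k\|_*\le B/(2\sqrt t)$ for $k\le T$. Suppose that this holds for all $j<k$. Then $\|e_j\|\le B/2$, so $\|\Delta_j\|\le B$. Integrating \eqref{eq:ball} along the segment from $\theta_0$ to $\theta_j$ gives $\|q_j\|\le\varepsilon B$. By \eqref{eq:linear},
\[
\|\tilde y_j-y^\circ\|\le\|Aw_j-y^\circ\|+\|Az_j\|+\|Ae_j\|+\|q_j\|\le CB/\sqrt{\tau_j}.
\]
So at step $j$ the last two terms of \eqref{eq:rec} have norm at most $C\eta\varepsilon B/\sqrt{\tau_j}$. Unroll \eqref{eq:rec}. Use \eqref{eq:filter} with $a=1$ for the term $A^\top q_j$, and with $a=\frac12$ for the other two. This gives
\begin{equation}\label{eq:error}
\|e_k\|_*\le C\varepsilon B\sum_{j<k}\eta\Big(\frac1{\tau_{k-1-j}}+\frac1{\sqrt{\tau_{k-1-j}\,\tau_j}}\Big)\le Cp\,\varepsilon B,
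\end{equation}
by the Cauchy--Schwarz inequality and $\sum_{j<T}\eta/\tau_j\le1+\log(1+t)$. The right side is at most $B/(2\sqrt t)$, which closes the induction.

\paragraph{The test inputs.}
We now have $\|\Delta_T\|\le B$. By \eqref{eq:ball}, the vector of test predictions of the network is within $\varepsilon B$ of $A'\Delta_T$. Lemma~\ref{lem:inputs} gives $\|A'e_T\|\lesssim\|e_T\|_*$. With \eqref{eq:linear} and \eqref{eq:error}, we conclude that
\begin{equation}\label{eq:ghost}
\frac1n\sum_{i=1}^n\big(\tilde f_T(x_i')-f_T(x_i')\big)^2
\le\big(\varepsilon B+\|A'z_T\|+\|A'e_T\|\big)^2\lesssim\frac{Q(1+Q)}s .
\end{equation}

\paragraph{Taking the expectation.}
Choose the constants so that the event that \eqref{eq:width} holds, but some typical statement above fails, has probability at most $e^{-8p}$. Condition on the training data and $\theta_0$. By Markov's inequality, outside an event of probability $e^{-4p}\le\delta/2$, the conditional failure probability over the test inputs is at most $e^{-4p}$. In particular, under \eqref{eq:width}, the bounds that do not involve the test inputs hold: $\|\Delta_T\|\le B\le\sqrt s$, $\|f_T\|_\HM\le B$, and $\|W_0^l\|\le C\sqrt s$ for $l\ge2$. By \eqref{eq:forward}, for every $x$ in the unit ball,
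\[
|\tilde f_T(x)-f_T(x)|\le CB\big(1+\|W_0^1x\|/\sqrt s\big).
\]
By Markov's inequality again, with probability at least $1-\delta/2$ the fourth moment of the right side under $\rho$ is at most $CB^4/\delta$.

The conditional expectation of the left side of \eqref{eq:ghost} is $\|\tilde f_T-f_T\|_\rho^2$. By the Cauchy--Schwarz inequality, the failure event contributes at most $CB^2(e^{-4p}/\delta)^{1/2}\le CB^2/s$ to it. This proves Theorem~\ref{thm:main}.\qed

\section{Analysis of Lower Bound}\label{sec:lower}

We use the familiar fact that gradient descent never changes the first-layer weights in directions orthogonal to the training inputs.

Let $D=2n+\lceil C/\delta\rceil$ and $d=D+1$. Let $\rho$ be uniform on the points $x^{(i)}=(e_0+e_i)/\sqrt2$ for $1\le i\le D$, where $e_0,\dots,e_D$ is the standard basis. For unit inputs with inner product $u$, the recursion \eqref{eq:Psi} gives
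\[
\kappa=e^{-1}(L\sinh u+u\cosh u).
\]
On the support of $\rho$, the kernel thus equals $c_1>0$ off the diagonal and $c_1+c_2$ on it, with $c_2>0$. Let
\[
f^*=\frac1{c_1D+c_2}\sum_{i=1}^D\kappa(x^{(i)},\cdot).
\]
Then $f^*=1$ on the support, and $Q\le\|f^*\|_\HM^2\le1/c_1$. The function $f^*$ is an eigenfunction of $\mathcal L$ with eigenvalue at least $c_1$. Together with $\tr\mathcal L\le\kappa_0$, this gives \eqref{eq:source} for $\gamma=1$.

Call $i$ \emph{unseen} if $x^{(i)}$ is not a training input. At least $D/2$ indices are unseen. The corresponding columns of $W^1$ do not affect the training loss and are never updated. Condition on the training data and on all other initial weights. The unseen columns remain independent standard Gaussian vectors.

The upper layers are linear, so $F_\theta(x)$ is a linear combination of the entries of $\sin(W^1x)$. If $i$ is unseen and its column is $z$, the addition formula gives
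\[
\tilde f_T(x^{(i)})=\sum_{j=1}^s\Big(\alpha_j\cos\frac{z_j}{\sqrt2}+\beta_j\sin\frac{z_j}{\sqrt2}\Big).
\]
The coefficients are fixed by the conditioning and are the same for all unseen $i$. The cosine has mean $e^{-1/4}$ and variance $\frac12(1-e^{-1/2})^2\ge\frac18e^{-1/2}$. The sine is centered and uncorrelated with the cosine. So each summand has variance at least one eighth of its squared mean. If the sum has mean $m$, its variance is at least $m^2/(8s)$. For any number $v$ fixed by the conditioning,
\[
\E\big(\tilde f_T(x^{(i)})-v\big)^2\ge(m-v)^2+\frac{m^2}{8s}\ge\frac{v^2}{8s+1}\ge\frac{v^2}{9s}.
\]

Each centered summand is bounded by an absolute constant times its standard deviation. The fourth moment of $\tilde f_T(x^{(i)})-v$ is therefore at most a constant times the square of its second moment. By Chebyshev's inequality, with probability at least $1-\delta/2$, the average of $(\tilde f_T(x^{(i)})-v)^2$ over the unseen indices is at least half its mean. Hence
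\begin{equation}\label{eq:unseen}
\frac1D\sum_{i\text{ unseen}}\big(\tilde f_T(x^{(i)})-v\big)^2\ge\frac{v^2}{36s}.
\end{equation}

Taking $v=1$ proves the bound on the excess risk. At every unseen point, kernel gradient descent predicts the same value
\[
v=\frac{c_1}n\mathbf 1^\top\psi_T(K/n)\mathbf 1\ge c_1\psi_T(\kappa_0)\ge\frac{c_1(1-e^{-1})}{\kappa_0}.
\]
Here we used that $\psi_T$ is nonincreasing on $[0,\kappa_0]$ and that $\kappa_0t\ge1$. With this $v$, \eqref{eq:unseen} proves the bound on the gap. This proves Theorem~\ref{thm:lower}.\qed

\section{Conclusions}

A smooth network of fixed depth, trained by gradient descent, follows its kernel limit on unseen inputs at the same rate $1/s$ as a model with $s$ independent frozen features. For targets in the kernel space, width $\tO(\sqrt n)$ suffices for the rate $n^{-1/2}$ under every input distribution on the unit ball, and width $\Omega(\sqrt n)$ is needed in the worst case. Our proof does not cover ReLU and does not track the dependence on the depth. We also do not know whether the factor $1+Q$ in the gap is needed.

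\end{document}
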